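# How much dependence can nonlinear modal regression tolerate? Minimax rates and the mixing exponent 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the effect of serial dependence on nonlinear modal regression for stationary α-mixing samples. The regression function is identified and has bounded derivatives in its parameter. The error density given the current covariate has $s\ge3$ bounded derivatives and a quadratic peak at zero. Given the past as well, the error density need only be continuous and maximal at zero, and no condition is placed on joint densities. With a smooth compactly supported kernel and the usual bandwidths, the modal estimator has the limit law of the independent case whenever $\alpha(k)=o(k^{-3/2})$. No weaker bound on the mixing coefficients guarantees this. We also find the minimax risk, up to constants, for every bound on the mixing coefficients, provided the constants defining the density class are not too restrictive. One estimator attains this risk without knowing the bound. The risk has the independent-data order $n^{-(s-1)/(2s+1)}$ if and only if the bound is $O(k^{-3/2})$. The lower bounds come from regime-switching regressions whose predictive densities all have the correct mode.

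**KEYWORDS**

dependent data, minimax lower bound, modal regression, nonlinear, regime switching, strong mixing

## 1 | INTRODUCTION

Epidemic counts and many economic series are skewed, contain outliers and have long-lasting dependence. For such data, the most likely next value is a natural forecast. Modal regression models this value directly; see Lee (1989), Kemp and Santos Silva (2012), Yao and Li (2014) and Khardani and Yao (2017) for independent samples.

Ullah et al. (2022) extended the nonlinear model to time series. They concluded that dependence is asymptotically negligible, so that the kernel modal estimator keeps its rate $n^{-2/7}$ and its normal limit. If the mixing coefficients decay like $k^{-a}$, their condition requires $a>4$. They also asked how the rate could be improved.

Their model combines two assumptions in an unusual way. The error has mode zero given the *past*, but smoothness is imposed only on its density given the *current covariate*. Related work is built on other assumptions. Kemp et al. (2020) and Dimitriadis et al. (2021) use smooth predictive densities, that is, smooth densities given the past. The latter prove normality of the kernel score for stationary ergodic data when these densities have three bounded derivatives. Classical kernel theory for mixing data restricts joint densities instead (Robinson, 1983), and obtains the independent-data limit under $\sum_k k\alpha(k)<\infty$, which means $a>2$ (Bosq et al., 1999; El Machkouri, 2011). Gong et al. (2021) and Yuan and Dette (2022) give upper bounds for other modal estimators with dependent data. Optimal rates for the mode of independent observations are classical (Romano, 1988; Tsybakov, 1990). We know of no earlier lower bound that measures the cost of dependence when the mode is restricted given the past.

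In this paper we show that the mode restriction itself controls much of the dependence. All predictive densities peak at the same point, so their declines from the peak cannot cancel on averaging. Their average declines only quadratically. It follows that a kernel score with bandwidth $h$ has a predictable part of mean absolute size $O(h^3)$, however rough the predictive densities are.

For regression functions with bounded derivatives, this observation lowers the exponent needed for the normal limit to $3/2$, and an example shows that the resulting condition is exact. It also yields the minimax rate for every bound on the mixing coefficients. The main difficulty in the lower bound is to build persistent processes that obey the mode restriction at every date without revealing the mode.

Section 2 presents the estimators and the theorems. Section 3 constructs the least favourable processes, and Section 4 concludes. All proofs are in the appendices.

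## 2 | NONLINEAR MODAL REGRESSION

### 2.1 | Nonlinear modal estimators

Let $\{(Y_t,X_t)\}_{t\in\mathbb Z}$ be strictly stationary, with

$$Y_t=r(X_t,\beta_0)+\epsilon_t,\qquad \beta_0\in\Theta\subset\mathbb R^p, \tag{1}$$

where $r$ is known and $X_t$ may contain lagged responses. We observe $t=1,\dots,n$. The estimator $\hat\beta$ of Ullah et al. (2022) is a local maximizer of

$$Q_{n,h}(\beta)=\frac1{nh}\sum_{t=1}^nK\left(\frac{Y_t-r(X_t,\beta)}h\right). \tag{2}$$

The best bandwidth turns out to depend on the unknown strength of dependence. We therefore also use a second estimator $\tilde\beta$, which shrinks the bandwidth and the search region together. A multiscale search of this kind was used by Arias-Castro et al. (2022) for the mode of independent observations.

> **Algorithm 1** Multiscale modal estimator for smoothness $s$
>
> **Input.** Take a constant $A\ge1$ and a smooth kernel $K$ supported on $[-1,1]$, with $\int K=1$ and $\int v^jK(v)\,dv=0$ for $1\le j\le s-2$. Start from any fixed $\tilde\beta^{(0)}\in\Theta$.
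>
> **Grid.** Put $\delta_j=2^{-j}$ and $b_j=\delta_j^{1/(s-1)}$. Fix a maximal $\delta_j$-separated subset $\Theta_j$ of $\Theta$.
>
> **Update.** For $j=1,\dots,\lceil\log_2n\rceil$, let $\tilde\beta^{(j)}$ maximize $Q_{n,b_j}$ over the points of $\Theta_j$ within distance $3A\delta_j$ of $\tilde\beta^{(j-1)}$. Break ties in a fixed order. The last iterate is $\tilde\beta$.

### 2.2 | Asymptotic property

Write $\mathcal F_t=\sigma\{(Y_i,X_i):i\le t\}$ and $\mathcal G_t=\mathcal F_{t-1}\vee\sigma(X_t)$. The coefficient $\alpha(k)$ is the supremum of $|P(E\cap F)-P(E)P(F)|$ over $E\in\mathcal F_0$ and $F\in\sigma\{(Y_i,X_i):i\ge k\}$. We write $\dot r$ for the gradient in $\beta$, and $\asymp$ for equality up to positive constant factors. Fix an integer $s\ge3$. We impose the following conditions.

**C1** $\Theta$ is compact and $\beta_0$ is an interior point.

**C2** The function $r(x,\cdot)$ has continuous derivatives of orders $1,\dots,s$ on $\mathbb R^p$, bounded uniformly in $(x,\beta)$. For some $c_r>0$ and all $\beta,\beta'\in\Theta$,
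$$\mathbb E\{r(X_t,\beta)-r(X_t,\beta')\}^2\ge c_r\|\beta-\beta'\|^2.$$

**C3** The density $q(\cdot\mid x)$ of $\epsilon_t$ given $X_t=x$ has $s$ continuous derivatives. For constants $c_0,C_0>0$ and all $u,x$,
$$\max_{0\le j\le s}|q^{(j)}(u\mid x)|\le C_0,\qquad q(0\mid x)-q(u\mid x)\ge c_0\min(u^2,1).$$

**C4** Given $\mathcal G_t$, the error $\epsilon_t$ has a density $f_t$. Almost surely, $f_t$ is continuous at zero and $f_t(u)\le f_t(0)<\infty$ for all $u$.

**C5** $\alpha(k)\le\bar\alpha_k$ for $k\ge1$, where $1\ge\bar\alpha_1\ge\bar\alpha_2\ge\cdots$ and $\bar\alpha_k\to0$.

*Condition C2* is stronger than the differentiability condition of Ullah et al. (2022). Its derivative bounds hold for smooth $r$ and bounded covariates, after $r$ is modified away from $\Theta$. They exclude linear regression on unbounded lags. *Condition C3* is a uniform version of their density condition, which has $s=4$. *Condition C4* expresses their mode restriction. The σ-field in their Equation (2) formally contains $\epsilon_t$; we leave $\epsilon_t$ out, as they do in their Equation (10). *Condition C5* allows arbitrarily slow mixing.

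With $\dot r_t=\dot r(X_t,\beta_0)$, define
$$J=\mathbb E\{q^{(2)}(0\mid X_t)\dot r_t\dot r_t^T\},\quad M=\mathbb E\{q^{(3)}(0\mid X_t)\dot r_t\},\quad L=\mathbb E\{q(0\mid X_t)\dot r_t\dot r_t^T\}.$$
The matrix $J$ is negative definite by C1–C3. Put $\sigma_K^2=\int v^2K(v)\,dv$ and $\Sigma=(\int K'^2)\,J^{-1}LJ^{-1}$.

**Theorem 1** *Assume C1–C4. Let $K$ be a symmetric, twice continuously differentiable density supported on $[-1,1]$. Let $h=h(n)\to0$, $nh^5\to\infty$ and $nh^7=O(1)$.*

*(a) If $\alpha(k)=O(k^{-3/2})$, there is a sequence $\hat\beta$ that locally maximizes (2) with probability tending to one and satisfies $\|\hat\beta-\beta_0\|=O_p\{(nh^3)^{-1/2}\}$.*

*(b) If $\alpha(k)=o(k^{-3/2})$, every such sequence satisfies*
$$\sqrt{nh^3}\left(\hat\beta-\beta_0+\frac{h^2\sigma_K^2}2J^{-1}M\right)\xrightarrow{d}N(0,\Sigma). \tag{3}$$

**Theorem 2** *Suppose $\limsup_k k^{3/2}\bar\alpha_k>0$. In the location model $r(x,\beta)=\beta$, there is a process satisfying C1–C5 for suitable $c_0,C_0$, with $\alpha(k)\le k^{-3/2}$, that has the following property. Let $K$, $h$ and $\hat\beta$ be as in Theorem 1(a), with $K$ unimodal and $h(n+1)/h(n)\to1$. Then, for some $\tau>0$, the left side of (3) converges along a subsequence to $N\{0,(1+\tau)\Sigma\}$.*

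The proofs are in Appendices A and C. The exponent $3/2$ has a short explanation. The kernel score has variance of order $h$, and C4 bounds its autocovariance at lag $k$ by a multiple of $\min\{h^3,\alpha(k)\}$. Splitting the sum at $k=\eta h^{-2}$, with $\eta>0$ arbitrary, gives

$$\sum_{k\ge1}\min\{h^3,\alpha(k)\}=\begin{cases}O(h)&\text{if }\alpha(k)=O(k^{-3/2}),\\ o(h)&\text{if }\alpha(k)=o(k^{-3/2}).\end{cases} \tag{4}$$

**Remark 1** The kernel constants in Ullah et al. (2022) are those of the Gaussian kernel, for which $\sigma_K^2=1$ and $\int K'^2=\int v^2K^2(v)\,dv$. Their bias term is printed with the opposite sign. The sign in (3) follows from (A2) below.

### 2.3 | Optimal bandwidth and minimax rate

Fix $r$, $\Theta$ and a marginal law of $X_t$ satisfying C2, where $\Theta$ is compact with nonempty interior. Let $\mathcal P$ be the class of all processes (1) that have this covariate law and satisfy C1–C5 with given $c_0$, $C_0$ and $(\bar\alpha_k)$. The minimax risk is
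$$\mathcal R_n=\inf_{\check\beta}\sup_{\mathcal P}\mathbb E\|\check\beta-\beta_0\|,$$
where the infimum is over all estimators. Define

$$\Gamma(h)=h+\sum_{k\ge1:\ \bar\alpha_k>h^{s+1}}\min(h^3,\bar\alpha_k),\qquad h_*=\min\{h\in(0,1]:\Gamma(h)\le nh^{2s+2}\}. \tag{5}$$

The function $\Gamma(h)/h^3$ is nonincreasing and right-continuous, and $\Gamma(1)=1$. Hence the set in (5) is the interval $[h_*,1]$, and $h_*\ge n^{-1/(2s+1)}$.

**Theorem 3** *(a) If $A$ is a sufficiently large constant, Algorithm 1 satisfies*
$$\sup_{\mathcal P}\mathbb E\|\tilde\beta-\beta_0\|\le Ch_*^{s-1}.$$

*(b) There are $c_*,C_*>0$, depending only on $r$ and $s$, such that*
$$\mathcal R_n\ge c\,h_*^{s-1}$$
*whenever $c_0\le c_*$ and $C_0\ge C_*$. This bound already holds over processes with i.i.d. covariates and continuous unimodal predictive densities whose unique mode is zero.*

*(c) Under the assumptions of (b), restrict $\mathcal P$ further by requiring $f_t(0)-f_t(u)\ge(c_*/8)\min(u^2,1)$ for all $u$. The minimax risk is then still at least $c\min(h_*^{s-1},n^{-1/5})$.*

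*All three statements hold for every $n\ge1$. The positive constants $A,C,c$ depend neither on $n$ nor on $(\bar\alpha_k)$.*

**Corollary 1** *Under the assumptions of Theorem 3(b), $\mathcal R_n\asymp n^{-(s-1)/(2s+1)}$ if and only if $\bar\alpha_k=O(k^{-3/2})$. If $\bar\alpha_k\asymp k^{-a}$, then as $n\to\infty$,*

$$\mathcal R_n\asymp\begin{cases}n^{-(s-1)/(2s+1)},&a\ge3/2,\\ n^{-(s-1)/(2s-1+3/a)},&1<a<3/2,\\ (n^{-1}\log n)^{(s-1)/(2s+2)},&a=1,\\ n^{-a(s-1)/\{(a+1)(s+1)\}},&0<a<1.\end{cases}$$

The proofs are in Appendices B and C. When $\bar\alpha_k\asymp k^{-3/2}$, the independent-data rate survives, although by Theorem 2 the independent-data variance may not.

**Remark 2** For $s=3$, the rate $n^{-2/7}$ is attainable exactly when $a\ge3/2$. For $s=4$, it is attainable exactly when $a\ge10/11$. It improves to $n^{-1/3}$ when $a\ge3/2$, as with higher-order kernels for independent data, and no estimator does better. Under C1–C5, this answers the question in Remark 2 of Ullah et al. (2022).

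**Remark 3** The threshold is not caused by nearly flat predictive densities. By Theorem 3(c), the threshold and all the rates for $a\ge1$ are unchanged when each predictive density has a uniformly quadratic peak.

**Remark 4** The threshold does depend on C4. If C4 is dropped from Corollary 1, the independent-data rate is unattainable for every strictly positive sequence $(\bar\alpha_k)$, even a geometric one. This is shown at the end of Appendix C.

## 3 | LEAST FAVOURABLE PROCESSES

### 3.1 | Model framework

Repeating an observation creates dependence but violates C4. We repeat a latent regime instead. The construction adapts Khinchin's (1938) representation of unimodal laws as mixtures of uniform laws.

Fix an interior point $\beta^*$ of $\Theta$ and a vector $e\ne0$ with $|e^T\dot r|\le1$ everywhere. Let $\kappa$ be an even, infinitely differentiable density that is constant on $[-1,1]$, nonincreasing on $[0,\infty)$ and zero outside $[-2,2]$. Consider

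$$Y_t=r(X_t,\beta^*+B_te)+W_tU_t. \tag{6}$$

The $X_t$ are i.i.d. with the given law, the $U_t$ are i.i.d. with density $\kappa$, and the regime $Z_t=(W_t,B_t)$ is stationary. These three sequences are independent.

Let $\varphi$ be the standard normal density. Take independent variables $W$, with density $2w^2\varphi(w)$ on $(0,\infty)$, and $V$, with density $g(v)=2\cos^2(\pi v)$ on $[-1/2,1/2]$. For $0<h\le1/8$ and $0\le\delta\le h^{s-1}$, define
$$\mu_\delta=\text{the law of }\big(W,\ WV+\delta\,1\{W\le h\}\big).$$
Only the regimes with $W\le h$ are shifted. Every other regime is flat near the mode, so this rare shift moves the mode by the full amount.

For finite measures, write $H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$.

**Lemma 1** *Let $Z_t$ be stationary with marginal law $\mu_\delta$.*

*(a) Model (6) satisfies C3 and C4 with $\beta_0=\beta^*+\delta e$ and constants $c_*,C_*$ depending only on $r$ and $s$. Its predictive densities are continuous and unimodal, and*
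$$f_t(0)-f_t(u)\ge\kappa(0)\,\mathbb E\big(W_t^{-1}1\{W_t\le|u|/3\}\mid\mathcal G_t\big). \tag{7}$$

*(b) The laws $\mu_0$ and $\mu_\delta$ agree on $\{w>h\}$, and*
$$P(W\le h)\le h^3,\qquad \int|d\mu_0-d\mu_\delta|\le C\delta h^2,\qquad H^2(\mu_0,\mu_\delta)\le C\delta^2h. \tag{8}$$
*The corresponding laws $P_0,P_\delta$ of one observation $(Y_t,X_t)$ satisfy $H^2(P_0,P_\delta)\le C\delta^2h^3$.*

### 3.2 | Persistent regimes

Long stays in rare states are a familiar source of sharp examples for mixing sequences (Doukhan et al., 1994). We need a version that prescribes both the marginal law and the whole mixing sequence.

Decompose a probability measure as $\mu=\sum_{k\ge0}\nu_k$, where the nonnegative measures $\nu_k$ have masses $m_k$ and $\sum_{k\ge1}m_k\le1/4$. We call $\nu_k$ layer $k$, and ignore layers of mass zero. For $k\ge1$, define $p_k$ by

$$1-(1-p_k)^k=\frac{m_k}{1-\sum_{l>k}m_l}. \tag{9}$$

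For $i\in\mathbb Z$, take independent variables $\zeta_{k,i}\sim\nu_k/m_k$ for $k\ge0$ and $I_{k,i}\sim\text{Bernoulli}(p_k)$ for $k\ge1$. If $I_{k,i}=1$, a *run* with value $\zeta_{k,i}$ covers the dates $i,\dots,i+k-1$. Let $Z_t$ be the value of the longest run covering $t$, taking the most recent one in a tie. If no run covers $t$, let $Z_t=\zeta_{0,t}$.

**Lemma 2** *The sequence $Z_t$ is stationary with marginal law $\mu$, and $m_k\le kp_k\le2m_k$. Both $Z_t$ and the observations (6) satisfy*
$$\alpha(l)\le4\sum_{k>l}m_k. \tag{10}$$
*Suppose two decompositions $(\nu_k)$ and $(\nu_k')$ have finitely many layers, equal masses and $\nu_0=\nu_0'$. Then the two laws of $(Z_1,\dots,Z_n)$ satisfy*
$$H^2\le2\sum_{k\ge1}(1+n/k)\,H^2(\nu_k,\nu_k'). \tag{11}$$

Placing the difference between two marginal laws in layer $k$ thus divides its information by about $k$. The proof of Theorem 3(b) spreads the difference over the layers as favourably as (10) allows.

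## 4 | CONCLUDING REMARKS

A mode restriction given the past, combined with smoothness given the current covariate, makes modal regression tolerant of slow mixing. Under C1–C4, the independent-data rate is guaranteed exactly by mixing bounds of order $O(k^{-3/2})$. The independent-data limit law is guaranteed exactly by bounds of order $o(k^{-3/2})$. Formula (5) gives the cost of any slower decay.

Our results concern a scalar response, known smoothness and bounded regression derivatives. They do not cover the nonstationary trend model that Ullah et al. (2022) fitted to COVID-19 data. Extensions to unbounded regressors and vector responses remain open.

## APPENDIX A | PROOF OF THEOREM 1

The letters $c,C$ denote positive constants that may change from line to line. We use five standard facts. The first three are in Hall and Heyde (1980, Theorem A.5, Theorem 2.11 and Corollary 3.1). The fourth is Kolmogorov's criterion. For the fifth, see Tsybakov (2009, Chapter 2).

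1. If two variables are bounded by one and their σ-fields have mixing coefficient $\alpha$, their covariance is at most $4\alpha$ in absolute value.
2. For martingale differences $d_t$ whose conditional variances sum to $v$, and for $m\ge2$, we have $\mathbb E|\sum d_t|^m\le C_m(\mathbb Ev^{m/2}+\mathbb E\max|d_t|^m)$.
3. A martingale array is asymptotically normal if its increments are uniformly $o(1)$ and its total conditional variance converges in probability to a constant.
4. Let $T$ be a continuous random field on a fixed ball about $0$ in $\mathbb R^p$, with $T(0)=0$. If $\mathbb E\|T(v)-T(v')\|^{2p}\le\gamma^{2p}\|v-v'\|^{2p}$, then $\mathbb E\sup\|T\|\le C\gamma$.
5. $H^2$ is subadditive over product probability measures and does not increase under a common randomization. If two sample laws have $H\le1/2$, every estimator has, under one of them, expected error at least a quarter of the distance between their parameters.

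Call $\xi(x,u)$ a *$b$-contrast* if $|\xi(x,u)|\le1\{|u|\le b\}$ and $\int\xi(x,u)\,du=0$ for every $x$. Write $\xi_t=\xi(X_t,\epsilon_t)$, $D_t=\mathbb E(\xi_t\mid\mathcal G_t)$ and
$$G_t(b)=\int_{-b}^b\{f_t(0)-f_t(u)\}\,du.$$

**Lemma 3** *Under C3 and C4, $\mathbb E\{f_t(0)\mid X_t\}=q(0\mid X_t)$ and $\mathbb EG_t(b)\le C_0b^3/3$. Every $b$-contrast satisfies $|D_t|\le G_t(b)$.*

*Proof.* The variable $P(|\epsilon_t|\le b\mid\mathcal G_t)/(2b)$ is at most $f_t(0)$ and tends to $f_t(0)$ as $b\to0$. Its conditional mean given $X_t$ tends to $q(0\mid X_t)$. The upper bound gives $q(0\mid X_t)\le\mathbb E\{f_t(0)\mid X_t\}$, and Fatou's lemma gives the reverse inequality. Since $q'(0\mid x)=0$,
$$\mathbb EG_t(b)=\mathbb E\int_{-b}^b\{q(0\mid X_t)-q(u\mid X_t)\}\,du\le C_0b^3/3.$$
Finally, $D_t=\int\xi(X_t,u)\{f_t(u)-f_t(0)\}\,du$, and the expression in braces is nonpositive. ∎

The next lemma combines this bound with the projection method for mixingales (McLeish, 1975).

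**Lemma 4** *Assume C3 and C4, and put $\theta_k=\min\{b^3,\alpha(k)\}$. For every $b$-contrast and integer $\ell\ge1$,*
$$\operatorname{Var}\Big(\sum_{t=1}^nD_t\Big)\le Cn\Big(b^3+\sum_{k\ge1}\theta_k\Big),$$
$$\mathbb E\Big|\frac1n\sum_{t=1}^n(\xi_t-\mathbb E\xi_t)\Big|\le C\alpha(\ell)+\frac C{\sqrt n}\Big(b+\sum_{1\le k<\ell}\theta_k\Big)^{1/2}. \tag{A1}$$

*Proof.* For $k\ge1$, let $R_k=\mathbb E(\xi_k\mid\mathcal F_0)-\mathbb E\xi_k$. Fact 1 gives $\mathbb E|R_k|=\operatorname{Cov}(\operatorname{sgn}R_k,\xi_k)\le4\alpha(k)$. Since $\mathcal F_0\subset\mathcal G_k$, Lemma 3 gives $\mathbb E|R_k|\le2\mathbb E|D_k|\le Cb^3$. Hence $\mathbb E|R_k|\le C\theta_k$. The variance bound follows from $|D_0|\le1$, $\mathbb ED_0^2\le Cb^3$ and $\operatorname{Cov}(D_0,D_k)=\mathbb E(D_0R_k)$.

Put $\bar\xi_t=\xi_t-\mathbb E(\xi_t\mid\mathcal F_{t-\ell})$. Replacing $\xi_t-\mathbb E\xi_t$ by $\bar\xi_t$ changes the left side of (A1) by at most $4\alpha(\ell)$. We have $\mathbb E\bar\xi_0^2\le2C_0b$, and $\mathbb E\bar\xi_0\bar\xi_k=0$ for $k\ge\ell$. For $1\le k<\ell$, conditioning on $\mathcal F_0$ gives
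$$|\mathbb E\bar\xi_0\bar\xi_k|\le2(\mathbb E|R_k|+\mathbb E|R_\ell|)\le C\theta_k.$$
The Cauchy–Schwarz inequality now yields (A1). ∎

*Proof of Theorem 1.* Put $\rho=(nh^3)^{-1/2}$, so that $\rho/h\to0$ and $h^2=O(\rho)$. For $\|v\|\le R$, with $R$ fixed, define
$$\Delta_v(x)=r(x,\beta_0+\rho v)-r(x,\beta_0),\qquad \xi_t(v)=-K'\Big(\frac{\epsilon_t-\Delta_v(X_t)}h\Big)\dot r(X_t,\beta_0+\rho v).$$
Let $D_t(v)=\mathbb E\{\xi_t(v)\mid\mathcal G_t\}$ and
$$S_n(v)=\rho^{-1}\nabla Q_{n,h}(\beta_0+\rho v)=(nh)^{-1/2}\sum_{t=1}^n\xi_t(v).$$

*Step 1: the mean.* Write $q_h(u\mid x)=\int K(z)q(u+hz\mid x)\,dz$. Taylor expansion and dominated convergence give, uniformly in $v$,
$$\mathbb ES_n(v)=\rho^{-1}\mathbb E\{q_h'(\Delta_v(X_t)\mid X_t)\,\dot r(X_t,\beta_0+\rho v)\}=Jv+\frac{h^2\sigma_K^2}{2\rho}M+o(1). \tag{A2}$$

*Step 2: uniform linearization.* For large $n$, each coordinate of $\xi_t(v)-\xi_t(v')$ is $C(\rho/h)\|v-v'\|$ times a $2h$-contrast, because $\int K'=0$. Split the centred version of $S_n(v)-S_n(0)$ into a predictable part, formed from $D_t-\mathbb ED_t$, and a martingale part, formed from $\xi_t-D_t$.

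By Lemma 4 and (4), the predictable part has variance $O(\rho^2/h^2)=o(1)$ at each $v$. By Lemma 3, its Lipschitz constant is at most
$$C(nh)^{-1/2}\frac\rho h\sum_{t=1}^n\{G_t(2h)+\mathbb EG_t(2h)\},$$
which has expectation at most $C\rho\sqrt{nh^3}=C$. A finite net argument shows that this part is uniformly $o_p(1)$.

In the martingale part, multiply term $t$ by the $\mathcal G_t$-measurable indicator of $\{\sum_{i=1}^tf_i(0)\le\Lambda n\}$. By Lemma 3, this changes nothing outside an event of probability at most $C_0/\Lambda$. We have $P(|\epsilon_t|\le2h\mid\mathcal G_t)\le4hf_t(0)$. Hence the modified increment between $v$ and $v'$ has total conditional variance at most $C\Lambda(\rho/h)^2\|v-v'\|^2$. Its summands are at most $C(nh)^{-1/2}(\rho/h)\|v-v'\|$. Facts 2 and 4 bound the expected supremum by $C_\Lambda\rho/h$, which tends to zero. Letting $\Lambda\to\infty$, we obtain
$$\sup_{\|v\|\le R}\|S_n(v)-S_n(0)-Jv\|=o_p(1). \tag{A3}$$

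*Step 3: the score at zero.* Each coordinate of $\xi_t(0)$ is a constant multiple of an $h$-contrast. By Lemma 4 and (4), the term $(nh)^{-1/2}\sum\{D_t(0)-\mathbb ED_t(0)\}$ is $O_p(1)$ in case (a) and $o_p(1)$ in case (b).

The martingale $(nh)^{-1/2}\sum\{\xi_t(0)-D_t(0)\}$ has increments $O\{(nh)^{-1/2}\}$ and total conditional covariance
$$\Big(\int K'^2\Big)\frac1n\sum_{t=1}^nf_t(0)\dot r_t\dot r_t^T+O\Big(\frac1{nh}\sum_{t=1}^nG_t(h)\Big). \tag{A4}$$
The remainder has expected norm $O(h^2)$. Mixing implies ergodicity, so the first term tends to $(\int K'^2)L$ by the ergodic theorem and Lemma 3. By Fact 3, the martingale converges to $N\{0,(\int K'^2)L\}$. In particular, $S_n(0)=O_p(1)$ in both cases.

*Step 4: the maximizer.* Relation (A3) also holds for some $R_n\to\infty$ with $\rho R_n\to0$. Since $J$ is negative definite, $v^TS_n(v)<0$ on $\|v\|=R_n$ with probability tending to one. The maximum of (2) over this ball is then interior and solves $S_n(v)=0$. Hence
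$$\rho^{-1}(\hat\beta-\beta_0)=-J^{-1}S_n(0)+o_p(1), \tag{A5}$$
which proves (a). By (A3), every sequence described in (a) satisfies (A5). Combining (A5) with (A2) and Step 3 proves (b). ∎

## APPENDIX B | PROOF OF THEOREM 3(a)

Write $d=\|\beta-\beta_0\|$ and $\Delta(x)=r(x,\beta)-r(x,\beta_0)$. With $q_b$ defined as in Appendix A, we have $\mathbb EQ_{n,b}(\beta)=\mathbb Eq_b(\Delta(X_t)\mid X_t)$. The moment conditions on $K$ give $|q_b'-q'|\le Cb^{s-1}$. Since $\Delta$ is bounded, C2 and C3 give $\mathbb E\{q(0\mid X_t)-q(\Delta(X_t)\mid X_t)\}\asymp d^2$. Thus, for $\beta\in\Theta$ and constants independent of $A$,
$$c_1d^2-C_1\delta_jd\le\mathbb E\{Q_{n,b_j}(\beta_0)-Q_{n,b_j}(\beta)\}\le C_1(d^2+\delta_jd). \tag{B1}$$
Choose $A\ge\max(1,\operatorname{diam}\Theta)$ so large that $c_1z^2-C_1z>2C_1+2$ for all $z>A$.

Let $N_j$ consist of the points of $\Theta_j$ within $5A\delta_j$ of $\beta_0$. It has at most $(10A+1)^p$ elements. Let $E_j$ be the event that $Q_{n,b_j}(\beta)-Q_{n,b_j}(\beta_0)$ is within $\delta_j^2$ of its mean for all $\beta\in N_j$.

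Suppose $\|\tilde\beta^{(j-1)}-\beta_0\|\le A\delta_{j-1}$, which is true for $j=1$. The search set at step $j$ then lies in $N_j$ and contains a point within $\delta_j$ of $\beta_0$. On $E_j$, comparison with that point and (B1) show that $d=\|\tilde\beta^{(j)}-\beta_0\|$ satisfies
$$c_1d^2-C_1\delta_jd\le(2C_1+2)\delta_j^2.$$
Hence $d\le A\delta_j$. Whatever happens later, the steps after $j$ have total length at most $3A\delta_j$. Therefore, for $0\le j\le\lceil\log_2n\rceil$,
$$\|\tilde\beta-\beta_0\|\le4A\delta_j\quad\text{on }E_1\cap\dots\cap E_j. \tag{B2}$$

For $\beta\in N_j$, we have $|\Delta|\le C\delta_j\le Cb_j$. The function $K\{(u-\Delta(x))/b_j\}-K(u/b_j)$ is therefore $C\delta_j/b_j$ times a $Cb_j$-contrast. If $E_j$ fails, the average of one of these contrasts deviates from its mean by at least $c\delta_jb_j^2=cb_j^{s+1}$.

Let $b_j\ge h_*$, and apply (A1) with $\ell=\min\{k\ge1:\bar\alpha_k\le h_*^{s+1}\}$. The expected deviation is at most
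$$Ch_*^{s+1}+C(b_j/h_*)^{3/2}\{\Gamma(h_*)/n\}^{1/2}\le C(b_j/h_*)^{3/2}h_*^{s+1}.$$
Markov's inequality gives $P(E_j^c)\le C(h_*/b_j)^{s-1/2}$.

Let $m$ be the largest $j\ge0$ with $b_j\ge h_*$. Then $m\le\lceil\log_2n\rceil$ and $\delta_m<2h_*^{s-1}$. Apply (B2) just before the first failure, or at $m$ if there is none. This gives
$$\mathbb E\|\tilde\beta-\beta_0\|\le4A\delta_m+\sum_{j=1}^m8A\delta_jP(E_j^c)\le Ch_*^{s-1}\Big\{1+\sum_{j=1}^m(h_*/b_j)^{1/2}\Big\}\le Ch_*^{s-1}.\qquad∎$$

## APPENDIX C | PROOFS OF THE LOWER BOUNDS

### Proof of Lemma 1

(a) Fix $x$ and put $\psi(z)=r(x,\beta_0+ze)-r(x,\beta_0)$. Then $\psi(0)=0$ and $|\psi'|\le1$. Given $X_t=x$ and $Z_t=(w,b)$, the error has density
$$u\mapsto w^{-1}\kappa\big(\{u-\psi(b-\delta)\}/w\big). \tag{C1}$$
Since $\delta\le h/8$, we have $|b-\delta|\le5w/8$ almost surely under $\mu_\delta$. Thus this density is unimodal, equals its maximum $\kappa(0)/w$ on $|u|\le3w/8$, and vanishes on $|u|\ge3w$.

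The density $f_t$ is the mixture of these densities over the conditional law of $Z_t$ given $\mathcal G_t$. Since $\mathbb EW^{-1}<\infty$, it is almost surely finite, and it is continuous by dominated convergence. This proves C4, unimodality and (7). Mixing over $\mu_\delta$ instead gives
$$q(0\mid x)-q(u\mid x)\ge\kappa(0)\int_0^{|u|/3}2w\varphi(w)\,dw\ge c_*\min(u^2,1),$$
where the last inequality defines $c_*$.

For smoothness, first consider the density $q^\circ$ of $\psi(WV)+WU$. We can write $\kappa(y)=\int_1^21\{|y|\le z\}|\kappa'(z)|\,dz$. For $z\in[1,2]$ and $|v|\le1/2$, the map $w\mapsto zw+\psi(wv)$ fixes zero and has derivative at least $1/2$ on $\mathbb R$. Its inverse $\omega_{z,v}$ has continuous, uniformly bounded derivatives of orders $1,\dots,s$.

For $w>0$, the inequality $|u-\psi(wv)|\le zw$ is equivalent to $w\ge\omega_{z,v}(u)$ if $u\ge0$, and to $w\ge-\omega_{z,-v}(u)$ if $u\le0$. Also $\int_y^\infty2w\varphi(w)\,dw=2\varphi(y)$, and both $\varphi$ and $g$ are even. Hence a single formula holds for all real $u$:
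$$q^\circ(u)=\int\!\!\int_1^22\varphi\{\omega_{z,v}(u)\}\,|\kappa'(z)|\,g(v)\,dz\,dv.$$
So $q^\circ$ has continuous, uniformly bounded derivatives up to order $s$. Next,
$$q(u\mid x)-q^\circ(u)=\int_h^\infty2w\varphi(w)\int\Big[\kappa\Big(\frac{u-\psi(wv-\delta)}w\Big)-\kappa\Big(\frac{u-\psi(wv)}w\Big)\Big]g(v)\,dv\,dw.$$
For $0\le j\le s$, the $j$th derivative of this difference is continuous and is at most $C\delta\int_h^\infty w^{-j}\varphi(w)\,dw\le C\delta h^{1-s}\le C$. This proves C3.

(b) The first bound in (8) follows from $2\varphi(0)/3<1$. Given $W=w\le h$, the two laws of $B/w$ have densities $g$ and $g(\cdot-\delta/w)$. Their $L^1$ distance is at most $C\delta/w$. Since $(\sqrt g)'\in L^2$, their $H^2$ is at most $C\delta^2/w^2$. Integration against $2w^2\varphi(w)$ gives (8).

The two densities of $Y_t$ given $X_t=x$ differ by at most $C\int_0^hw(\delta/w)\,dw=C\delta h$. They agree unless $|y-r(x,\beta^*)|\le3h$. On $|y-r(x,\beta^*)|\le1$, the regimes with $w\ge3$ bound both densities below by a positive constant. Therefore $H^2(P_0,P_\delta)\le C\delta^2h^3$. ∎

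### Proof of Lemma 2

Let $\tilde m_k$ denote the right side of (9). Then $m_k\le\tilde m_k\le4m_k/3\le1/3$, and
$$m_k\le\tilde m_k\le kp_k\le-\log(1-\tilde m_k)\le2m_k.$$
By the Borel–Cantelli lemma, only finitely many runs cover each date, so $Z_t$ is well defined and stationary. No layer above $k$ covers $t$ with probability $\prod_{l>k}(1-\tilde m_l)=1-\sum_{l>k}m_l$, since the product telescopes. Thus layer $k$ supplies $Z_t$ with probability $m_k$, and $Z_t\sim\mu$.

Delete all runs that start at dates $i\le0$. The resulting sequence from date $l\ge1$ onwards is independent of $(Z_t)_{t\le0}$. It differs from the original only if a deleted run covers $l$, which has probability at most $\sum_{k>l}kp_k\le2\sum_{k>l}m_k$. The mixing coefficient is at most twice this probability. The same coupling applies to $(Z_t,X_t,U_t)$, which proves (10).

Finally, $(Z_1,\dots,Z_n)$ is a fixed function of the $\zeta_{0,t}$ and the independent pairs $(I_{k,i},I_{k,i}\zeta_{k,i})$ with $1-k<i\le n$. Each pair contributes $p_kH^2(\nu_k,\nu_k')/m_k\le2H^2(\nu_k,\nu_k')/k$. Fact 5 gives (11). ∎

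### Proof of Theorem 2

*Step 1: the process.* Choose $\eta\in(0,1]$ and integers $k_i$ such that $k_{i+1}\ge4k_i$, $k_{i+1}/k_i\to\infty$ and $\bar\alpha_{k_i}\ge\eta k_i^{-3/2}$. Put $w_i=k_i^{-1/2}$. Let $\nu_{k_i}$ be $\eta/4$ times the restriction of $\mu_0$ to $\{w_i/2<w\le w_i\}$. These sets are disjoint. Put the rest of $\mu_0$ in layer zero.

Use Lemma 2 and model (6) with $e=1$, so that $\epsilon_t=B_t+W_tU_t$. Conditions C3 and C4 hold by Lemma 1. If $k_i$ is the first of the chosen integers above $l$, then (10) gives
$$\alpha(l)\le\eta P(W\le w_i)\le\eta k_i^{-3/2}\le\min(\bar\alpha_l,l^{-3/2}).$$
Thus C5 and (A5) hold. The error is symmetric, so $M=0$. It remains to find the limit of $S_n(0)$.

*Step 2: the subsequence.* For $y>0$ and $|v|\le1/2$, put $d(y,v)=-\mathbb EK'\{y(v+U_t)\}$. This function is bounded, continuous and odd in $v$. It vanishes for $y\ge2$, because the density of $y(v+U_t)$ is then constant on $[-1,1]$. For $v\ne0$, unimodality of $K$ gives
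$$\int_0^\infty d(y,v)\frac{dy}y=-\mathbb E\operatorname{sgn}(v+U_t)\int_0^\infty\frac{K'(z)}z\,dz=-2v\kappa(0)\int_0^\infty\frac{K'(z)}z\,dz\ne0.$$
Choose $y_0$ with $\int d(y_0,v)^2g(v)\,dv>0$. Since $h(n+1)/h(n)\to1$, there are $n_i\to\infty$ with $w_i/h(n_i)\to y_0$. All limits below are along $n=n_i$.

*Step 3: conditioning on the regimes.* Write $d_h(w,b)=d(w/h,b/w)$ and
$$\Xi_n=\mathbb E\{S_n(0)\mid Z\}=(nh)^{-1/2}\sum_{t=1}^nd_h(Z_t).$$
Given $Z$, the variable $S_n(0)-\Xi_n$ is a sum of independent terms of size $O\{(nh)^{-1/2}\}$. The density of $\epsilon_t$ given $Z_t$ is continuous and maximal at zero, so Lemma 3 and (A4) apply with that density in place of $f_t$. The conditional variance therefore tends to $(\int K'^2)L$ in probability, and the conditional characteristic function tends to that of $N\{0,(\int K'^2)L\}$. It suffices to show that $\Xi_n$ has a nondegenerate centred normal limit.

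*Step 4: negligible layers.* Let $T_{k,j}\le\max(k,1)$ count the dates in $\{1,\dots,n\}$ at which $\zeta_{k,j}$ is used. Then
$$\Xi_n=(nh)^{-1/2}\sum_{k,j}T_{k,j}\,d_h(\zeta_{k,j}).$$
Given all the indicators $I_{k,j}$, the terms are independent. They are centred, because each layer is symmetric in $b$. Since $\mathbb E\sum_jT_{k,j}=nm_k$, layer $k$ contributes variance at most $h^{-1}\max(k,1)\int d_h^2\,d\nu_k$.

For layer zero this is $O(h^2)$. For the layers $k_l$ with $l<i$, it is zero once $w_{i-1}/2\ge2h$. The layers with $l>i$ together contribute $O(h^{-1}\sum_{l>i}w_l)=o(1)$.

*Step 5: layer $k=k_i$.* Here $k\asymp h^{-2}=o(n)$, $kp_k/m_k\to1$ and $np_k\asymp nh^5\to\infty$. The number of its runs that meet $\{1,\dots,n\}$ is $np_k\{1+o_p(1)\}$. Such a run has $T_{k,j}=k$ unless it crosses an endpoint or overlaps another run of length at least $k$. The expected number of exceptions is at most
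$$2kp_k+np_k\sum_{l\ge k}2lp_l=o(np_k).$$
Hence $\sum_jT_{k,j}^2=np_kk^2\{1+o_p(1)\}$. The conditional variance of this layer is $1+o_p(1)$ times
$$\frac kh\int d_h^2\,d\nu_k\ \longrightarrow\ \frac{\eta\varphi(0)}{2y_0^2}\int_{y_0/2}^{y_0}y^2\int d(y,v)^2g(v)\,dv\,dy>0.$$
Each term is $O\{k(nh)^{-1/2}\}=O\{(nh^5)^{-1/2}\}=o(1)$. The conditional Lindeberg theorem gives the required limit for $\Xi_n$, and (A5) finishes the proof. ∎

### Proof of Theorem 3(b)

Put $h=h_*/8$ and $\delta=\eta h^{s-1}$. Here $\eta\in(0,1)$ is a small constant, chosen in particular so that $\beta^*+\delta e$ is interior to $\Theta$. The constants $C$ below do not depend on $\eta$. By Fact 5, it suffices to construct processes in $\mathcal P$ with parameters $\beta^*$ and $\beta^*+\delta e$ whose sample laws satisfy $H^2\le C\eta$.

Let $S=\Gamma(h)-h$. Since $h<h_*$, we have $h+S>nh^{2s+2}$, so one of two cases occurs.

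*Case 1: $h\ge nh^{2s+2}/2$.* Take the regimes i.i.d. with law $\mu_0$ or $\mu_\delta$. Then $f_t=q(\cdot\mid X_t)$, and Lemma 1 gives $H^2\le Cn\delta^2h^3\le C\eta^2$.

*Case 2: $S\ge nh^{2s+2}/2$.* Let $N\ge1$ be the number of indices with $\bar\alpha_k>h^{s+1}$. Put $\theta_k=\min(h^3,\bar\alpha_k)$ for $k\le N$ and $\theta_k=0$ for $k>N$. Let $d_k=\theta_k-\theta_{k+1}\ge0$. Then
$$\sum_kd_k\le h^3,\qquad \sum_kkd_k=S\ge Nh^{s+1}.$$

Let $\mu_\wedge$ be the restriction of $\min(\mu_0,\mu_\delta)$ to $\{w\le h\}$. For $j\in\{0,\delta\}$, let $\chi_j=\mu_j-\min(\mu_0,\mu_\delta)$. The measures $\chi_0$ and $\chi_\delta$ are mutually singular, are carried by $\{w\le h\}$, and have a common mass $\sigma\le C\eta h^{s+1}$ by (8). For $k$ with $d_k>0$, define
$$\nu_k^j=x_k\mu_\wedge+y_k\chi_j,\qquad x_k=\frac{d_k}{8h^3},\qquad y_k=\frac{kd_k}S.$$
Since $\sum x_k\le1$ and $\sum y_k=1$, the remainder $\nu_0=\mu_j-\sum_{k\ge1}\nu_k^j$ is nonnegative and does not depend on $j$. The masses do not depend on $j$ either. For small $\eta$,
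$$m_k\le d_k/8+d_kN\sigma/S\le d_k(1/8+C\eta)\le d_k/4.$$
Lemma 2 therefore gives processes with $\alpha(l)\le\theta_{l+1}\le\bar\alpha_l$. By Lemma 1, both belong to $\mathcal P$.

Their predictive modes are unique. Indeed, with probability $p_N>0$ and independently of $\mathcal G_t$, the regime $Z_t$ is a new draw from layer $N$. This layer dominates a positive multiple of $\mu_j$ on $\{w\le h\}$. The right side of (7) is thus positive for every $u\ne0$.

To compare the two processes, note that for $u,v\ge0$ and $x,y>0$,
$$(\sqrt{xu+yv}-\sqrt{xu})^2\le\frac{y^2}{\min(x,y)}(\sqrt{u+v}-\sqrt u)^2.$$
This follows on rationalizing both differences. It gives
$$H^2(\nu_k^0,\nu_k^\delta)\le(y_k^2/x_k+y_k)H^2(\mu_0,\mu_\delta).$$
Bounding $H^2$ by the $L^1$ distance also gives $H^2(\nu_k^0,\nu_k^\delta)\le2y_k\sigma$. In (11), use the first bound for the terms with $n/k$ and the second for the others. By (8), the sample laws satisfy
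$$H^2\le4\sigma+Cn\delta^2h\sum_k\Big(\frac{8h^3kd_k}{S^2}+\frac{d_k}S\Big)\le4\sigma+\frac{Cn\delta^2h^4}S\le C\eta.\qquad∎$$

### Proof of Theorem 3(c)

Keep $h=h_*/8$ and take $\delta=\eta\min(h^{s-1},n^{-1/5})$. Case 1 needs no change.

In Case 2, let $V'$ be uniform on $[-1/8,1/8]$ and independent of $W$. For $j\in\{0,\delta\}$, let $\lambda_j$ be the law of $(W,\,WV'+j\,1\{W\le8\delta\})$. Since $8\delta\le h$ and $g\ge1$ on $[-1/4,1/4]$, we have $\lambda_j/8\le\mu_j/2$. Hence $\mu_j'=(8\mu_j-\lambda_j)/7$ is a probability measure with the same law of $W$ as $\mu_j$.

On $\{w>8\delta\}$ we have $\lambda_0=\lambda_\delta$, and subtracting $\lambda_j/8$ at most doubles $H^2$ there. The set $\{w\le8\delta\}$ has mass $O(\delta^3)$. So $\mu_0'$ and $\mu_\delta'$ agree on $\{w>h\}$ and satisfy (8), with a larger $C$. Apply the layer construction of Case 2 to them. Then, independently at each date and with probability $1/8$, replace the regime by a new draw from $\lambda_j$.

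The resulting marginal law is $\mu_j$, and the mixing bound is unchanged. Lemma 1 applies, and the new draws in (7) give $f_t(0)-f_t(u)\ge(c_*/8)\min(u^2,1)$.

The sample can be generated from three independent sources: a sample without replacements, the replacement indicators, and $n$ i.i.d. observations from (6) with regime law $\lambda_j$. The first source contributes at most $C\eta$ to $H^2$, and the second contributes nothing. For the third, the two conditional densities of $Y$ differ by at most $C\int_0^{8\delta}w\,dw\le C\delta^2$. They differ only on $|y-r(x,\beta^*)|\le24\delta$, where both are bounded below. This source contributes at most $Cn\delta^5\le C\eta^5$. Fact 5 completes the proof. ∎

### Proof of Corollary 1

By Theorem 3, $\mathcal R_n\asymp h_*^{s-1}$. If $\bar\alpha_k=O(k^{-3/2})$, the calculation in (4) gives $\Gamma(h)\asymp h$, and hence $h_*\asymp n^{-1/(2s+1)}$.

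Conversely, suppose $h_*\le Cn^{-1/(2s+1)}$ for all $n$. Given $h\in(0,1)$, take $n=\lceil(C/h)^{2s+1}\rceil$. Then $h\ge h_*$, so $\Gamma(h)\le nh^{2s+2}\le C'h$. If $0<\bar\alpha_k<1$, the choice $h=\bar\alpha_k^{1/3}$ gives $kh^3\le\Gamma(h)\le C'h$. That is, $\bar\alpha_k\le(C'/k)^{3/2}$.

For $\bar\alpha_k\asymp k^{-a}$, the terms of the sum in (5) are of order $h^3$ up to $k\asymp h^{-3/a}$. They are then of order $k^{-a}$ up to $k\asymp h^{-(s+1)/a}$. As $h\to0$, the sum is therefore of order $h^{3-3/a}$ if $a>1$, of order $\log(1/h)$ if $a=1$, and of order $h^{(s+1)(1-1/a)}$ if $a<1$. Solving $\Gamma(h)\asymp nh^{2s+2}$ gives the four rates. ∎

### Proof of Remark 4

Without C4, we may apply Lemma 2 directly to $Z_t=(Y_t,X_t)$, with marginal laws $P_0$ and $P_\delta$ and $\delta=\eta h^{s-1}$. By the proof of Lemma 1(b), these laws agree outside a set of probability at most $C_2h$, for some $C_2\ge1$. Their $L^1$ distance is $O(\delta h^2)$ and their $H^2$ is $O(\delta^2h^3)$.

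Repeat Case 2 on that set, with $\theta_k=\min(h,\bar\alpha_k)$ for $k\le N$, $S=\sum_{k\le N}\theta_k$ and $x_k=d_k/(8C_2h)$. The final bound is again $4\sigma+Cn\delta^2h^4/S$. The risk is thus at least $ch^{s-1}$ whenever $h\le1/8$ and $S\ge nh^{2s+2}/2$.

If every $\bar\alpha_k$ is positive, then $S/h\to\infty$ as $h\to0$. For any fixed $D$, the choice $h=Dn^{-1/(2s+1)}$ is therefore allowed for large $n$. Hence the minimax risk divided by $n^{-(s-1)/(2s+1)}$ tends to infinity. ∎
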